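# The Third Environment: When Aligned Causal Bounds Fail to Compose

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on two potential-outcome means can be subtracted without loss only if one model reaches both extremes. For environments that share a joint potential-outcome law, Qi and Xiong showed that, with binary treatment and outcome, this is guaranteed exactly when the selection bounds are aligned. We solve the classification for general real outcomes. Fix a binary treatment, $K\ge2$ environments with prescribed propensities, and $M\ge2$ outcome values, possibly infinitely many. Subtraction is sharp for every compatible observed law if and only if the bounds are aligned and $\min(K,M)=2$. We determine the worst-case loss up to absolute constants for two environments with moderate mismatch, and for every aligned design. For two environments we also give an exact criterion with any number of treatments. With three or more treatments, alignment is neither necessary nor sufficient.

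## 1 Introduction

Suppose an analyst compares two treatments on an outcome such as income or a symptom score. Treatment was not randomized, so each counterfactual mean is known only to lie in an interval [2]. The analyst reports the difference of the two intervals as a bound on the average treatment effect (ATE). That bound is always valid. It is sharp only when the smallest control mean and the largest treatment mean can occur together.

Under bounded selection in a single environment they can [3, 4]. Qi and Xiong [1] studied several environments that share one joint law of the potential outcomes. For binary treatment and outcome, they proved that subtraction is sharp for all data precisely when every environment has the same lower and upper treatment probabilities. They call such a design *aligned*. Does alignment still protect the analyst when the outcome is not binary?

Our main result shows that the answer depends on the number of environments. With two environments, alignment is necessary and sufficient for every outcome space, continuous outcomes included. With three environments and three outcome values, no design gives the guarantee, whatever its selection limits and propensities.

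We also measure the loss. With two environments it is at most proportional to the mismatch. In an aligned design with three or more environments and outcome values, it can be a fixed fraction of the largest width that the narrower mean interval can have. The two-environment argument extends to any number of treatments and gives a criterion that can be checked from the design alone.

## 2 Model and composition

### 2.1 Response types and selection floors

Treatments are $a=0,\dots,J-1$ and environments are $e=1,\dots,K$. Outcomes lie in a Borel set $\mathcal Y\subseteq\mathbb R$ with $M\ge2$ points. The response type $T=(Y(0),\dots,Y(J-1))$ has the same law $q$ in all environments, with marginals $\mu_a$ and means $m_a$. We observe the measures
$$p_{ea}(\cdot)=\Pr\nolimits_e(A=a,\ Y\in\cdot),$$
whose masses $\pi_{ea}$ are the propensities.

A *design* fixes the propensities and *floors* $0\le\ell_{ea}<\pi_{ea}$. Every response type must receive treatment $a$ in environment $e$ with probability at least $\ell_{ea}$. A *model* for $p=(p_{ea})$ is therefore a law $q$ together with measures $z_{ea}$ such that
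$$\sum_a z_{ea}=q,\qquad z_{ea}\ge\ell_{ea}q,\qquad\text{the $a$th marginal of $z_{ea}$ is }p_{ea}.\tag{1}$$
The collection $p$ is *compatible* if it has a model. Laws or means are *attainable* if some model has them.

For $J=2$, put $\ell_{e1}=\ell_e$ and $\ell_{e0}=1-u_e$. Then (1) confines each type's treatment probability to $[\ell_e,u_e]$, which is the model of [1]. Odds-ratio limits [5] imposed on the whole response pair give the joint sensitivity model [4]. Zero floors give the instrumental-variable (IV) model [6, 7]. A design is *aligned* if $\ell_{ea}$ does not depend on $e$.

Throughout, either $\mathcal Y$ is compact, or all floors are positive and the observed outcomes are integrable. In the second case $\mu_a\le p_{ea}/\ell_{ea}$. In both cases the attainable means are bounded.

### 2.2 Forced assignments and free choices

Define
$$D_e=1-\sum_a\ell_{ea},\qquad k_{ea}=\frac{\ell_{ea}}{D_e},\qquad w_{ea}=\frac{\pi_{ea}-\ell_{ea}}{D_e}\in(0,1).$$
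For a candidate law $\mu$ of $Y(a)$, let
$$h_{ea}(\mu)=p_{ea}/D_e-k_{ea}\mu,\tag{2}$$
a signed measure of total mass $w_{ea}$.

A unit can be viewed as forced into treatment $a$ with probability $\ell_{ea}$, and as making a free choice $F_e$ with probability $D_e$. Precisely, $(\mu_a)_a$ is attainable if and only if some random vector $(T,F_1,\dots,F_K)$ satisfies
$$Y(a)\sim\mu_a,\qquad \Pr(F_e=a,\ Y(a)\in\cdot)=h_{ea}(\mu_a)\quad\text{for all }e,a.\tag{3}$$
Given a model, draw $F_e$ conditionally on $T$ using the $q$-densities of $(z_{ea}-\ell_{ea}q)/D_e$. Conversely, set $z_{ea}=\ell_{ea}q+D_e\Pr(T\in\cdot,F_e=a)$. For $J=2$ this is the low- and high-score decomposition of [1].

Call a probability law $\mu$ *admissible* for treatment $a$ if $0\le h_{ea}(\mu)\le\mu$ for every $e$. By (3), attainable laws are admissible.

### 2.3 Four forms of composition

We compare treatments $0$ and $1$. Let $P(p)$ be the convex set of attainable pairs $(m_0,m_1)$. Let $P_0,P_1$ be its projections, with infima $L_a$ and suprema $U_a$. The sharp ATE set, the subtraction set and the upper gap are
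$$I(p)=\{m_1-m_0:m\in P(p)\},\qquad B(p)=P_1-P_0,\qquad G(p)=U_1-L_0-\sup I(p).$$
Each of the following properties implies the next.

- **(C1)** The attainable pairs $(\mu_0,\mu_1)$ form a Cartesian product.
- **(C2)** $P(p)$ is a rectangle.
- **(C3)** $I(p)=B(p)$.
- **(C4)** $G(p)=0$.

A property holds *universally* at a design if it holds for every compatible $p$ with the prescribed propensities. Negating the outcome turns each statement about the upper gap into one about the lower gap.

## 3 When subtraction is exact for general outcomes

**Theorem 1 (Composition for general outcomes).** *Let $J=2$ and $K\ge2$, and fix any design. Each of (C1)–(C4) holds universally if and only if*
$$\text{the design is aligned and }\min(K,M)=2.$$
*Suppose this condition fails. If $\mathcal Y$ is finite, then $G>0$ on a nonempty relatively open set of strictly positive tables with the prescribed propensities. If $\mathcal Y$ is an interval, then $G(p)>0$ for some $p$ with Lebesgue densities.*

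The classification in [1, Theorem 1] is the case $M=2$ with positive floors. In the symmetric joint sensitivity model, alignment means equal propensities and equal sensitivity parameters [1]. Theorem 1 shows that even this is insufficient once $K,M\ge3$. The proof is assembled in Appendix F.

### 3.1 Two environments leave one number per treatment

Let $K=2$, with $J$ arbitrary. The *switching mass* $x_a$ is the probability that exactly one of $F_1,F_2$ equals $a$. Write $\|\cdot\|$ for the total variation norm, normalized as the $L^1$ norm of a density. Define
$$\underline X_a(\mu)=\|h_{1a}(\mu)-h_{2a}(\mu)\|,\qquad \overline X_a(\mu)=1-\|\mu-h_{1a}(\mu)-h_{2a}(\mu)\|.$$
These are the smallest and largest switching masses that an admissible law $\mu$ permits. They lie between the design constants
$$\underline x_a=|w_{1a}-w_{2a}|\quad<\quad\overline x_a=1-|1-w_{1a}-w_{2a}|.$$
A unit that switches into or out of one treatment also switches out of or into another. This is the only link between the treatments.

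**Proposition 2 (Attainable laws).** *For $K=2$, the laws $(\mu_a)_a$ are attainable if and only if each is admissible and*
$$\underline X_c(\mu_c)\le\sum_{b\ne c}\overline X_b(\mu_b)\qquad\text{for every treatment }c.\tag{4}$$

### 3.2 Alignment separates the two laws

Take $J=K=2$ with common floors $\ell_a$ and common $D$. The unknown law cancels from $\underline X_c$, which equals $\|p_{1c}-p_{2c}\|/D$. Each inequality in (4) then restricts only one law. With $b=1-a$, the attainable set is the product over $a$ of the sets of probability laws $\mu$ with
$$\begin{gathered}\ell_a\mu\le p_{ea}\le(\ell_a+D)\mu\quad(e=1,2),\\ \|(2\ell_a+D)\mu-p_{1a}-p_{2a}\|\le D-\|p_{1b}-p_{2b}\|.\end{gathered}\tag{5}$$
Sharp ATE bounds follow by optimizing each mean over (5) and subtracting. Under a mismatch the cancellation fails for some $c$, and (4) trades one mean against the other.

### 3.3 A third environment can remove the corner

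Take three environments with propensity $1/2$ and $[\ell,u]=[1/3,2/3]$. This is the joint sensitivity model with odds-ratio bound $2$. Let $\mathcal Y=\{0,\tfrac12,1\}$, with the following cell probabilities in units of $1/72$.

| $e$ | control, $Y=0,\frac12,1$ | treated, $Y=0,\frac12,1$ |
|---|---|---|
| 1 | 25, 0, 11 | 12, 17, 7 |
| 2 | 19, 0, 17 | 10, 19, 7 |
| 3 | 19, 0, 17 | 7, 22, 7 |

The sharp endpoints are $L_0=51/144$ and $U_1=74/144$, so subtraction gives $23/144$. The sharp upper ATE bound is $20/144$. Any two of the environments compose, by (5). The three together impose
$$m_1-\tfrac12\le\tfrac13\bigl(m_0-\tfrac38\bigr),$$
which excludes the corner $(L_0,U_1)$. Appendix E builds such an inequality at every aligned design and verifies these numbers.

### 3.4 More than two treatments

Other treatments can absorb switching mass, or they can demand it. Put $x_b^\circ=\underline x_b$ for $b\in\{0,1\}$, and $x_b^\circ=\overline x_b$ for $b\ge2$. Call treatment $c$ *covered* if
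$$\overline x_c\le\sum_{b\ne c}x_b^\circ.$$

**Theorem 3 (Two environments, any number of treatments).** *Let $K=2$ and $J\ge2$, and fix any design. Each of (C1)–(C4) holds universally if and only if both conditions below hold:*

1. *every treatment $c\ge2$ is covered;*
2. *each $c\in\{0,1\}$ is covered or has $k_{1c}=k_{2c}$.*

The criterion does not involve the outcome space. For $J=2$ neither treatment is covered, and the criterion reduces to alignment.

For $J=3$, the shares $(w_{1a})_a=(.8,.1,.1)$ and $(w_{2a})_a=(.1,.8,.1)$ cover every treatment. Subtraction is then sharp for any floors. The uniform shares $w_{ea}=1/3$ leave treatment $2$ uncovered, so subtraction can fail even under alignment.

If the guarantee must hold at all propensities, the classification is complete in all three cardinalities.

**Corollary 4.** *Fix $J\ge2$, $K\ge1$, $\mathcal Y$, and floors with all $D_e>0$. Subtraction is sharp for all propensities above the floors and all compatible $p$ if and only if either $K=1$, or $J=2$, the floors are aligned and $\min(K,M)=2$.*

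## 4 How much subtraction can lose

Let $J=2$ and let $\mathcal Y$ be compact with diameter $R$. Write $G^*$ for the supremum of $G(p)$ over compatible $p$ at a fixed design. With $w/0=\infty$, put
$$\omega=\min_{e,a}w_{ea},\qquad V_a=\min_e\min\Bigl\{\frac{1-w_{ea}}{1+k_{ea}},\ \frac{w_{ea}}{k_{ea}}\Bigr\}\le1.$$
For $K=2$, also put
$$\Delta_c=|k_{1c}-k_{2c}|,\qquad\kappa_c=1+k_{1c}+k_{2c},\qquad\chi_c=\frac{\Delta_c}{\kappa_{1-c}},\qquad g_c=\frac{\min\{\Delta_cV_c,\omega\}}{\kappa_{1-c}}.$$
The number $\chi=\max\{\chi_0,\chi_1\}$ is the mismatch measure of [1].

**Theorem 5 (Worst-case loss).**

*(a) If $K=2$, then for every $M$,*
$$\frac{R(g_0+g_1)}{8\max\{1,\chi\}}\le G^*\le R(g_0+g_1)\le2\chi R.$$

*(b) Suppose $K,M\ge3$ and the design is aligned at $[\ell,u]$. With $\eta=\min_e\min\{\pi_{e1}-\ell,\ u-\pi_{e1}\}$,*
$$\frac{\eta R}{24}\le G^*\le2\eta R.$$

Part (a) determines $G^*$ within a factor of eight whenever $\chi\le1$. In part (b), $2\eta R$ also bounds the width of the narrower mean interval, so the loss has the largest possible order. For binary outcomes, [1] bounds the gap by a multiple of the mismatch for every $K$. Part (b) shows that no such bound survives a third outcome value.

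---

Appendix A collects the reductions used by the counterexamples. Appendices B and C treat two environments, D treats binary outcomes, and E gives the aligned counterexample. Appendices F and G finish the proofs, and H discusses earlier work and scope.

We use the supply–demand theorem [13] in the following form. In a finite bipartite graph with equal total supply and demand, a nonnegative flow meeting both exists if and only if every set of supply nodes has supply at most the total demand of its neighbors.

## A Reductions for counterexamples

**Lemma A.1 (Finite supports).** *Suppose the measures $p_{ea}$ are carried by finite sets $S_a\subseteq\mathcal Y$. If some floor is zero, suppose also that each $S_a$ contains $\min\mathcal Y$ and $\max\mathcal Y$. Then restricting each $Y(a)$ to $S_a$ leaves $P(p)$ unchanged.*

*Proof.* With positive floors, $\mu_a\le p_{ea}/\ell_{ea}$ is already carried by $S_a$. Otherwise, take the Markov kernel that fixes $S_a$ and sends any other $y$ to the mixture of $\min\mathcal Y$ and $\max\mathcal Y$ with mean $y$. Apply these kernels coordinatewise to $q$ and to every $z_{ea}$. This preserves (1) and the means. ∎

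Each construction below uses two or three outcome values. The outer two are the extremes of $\mathcal Y$ when it is compact, and are arbitrary otherwise. We rescale them to $0$ and $1$.

Say that $p$ has a *slanted edge of extent* $(d_0,d_1)$ if two conditions hold. First, some inequality $\beta m_1-\alpha m_0\le\theta$ with $\alpha,\beta>0$ is valid on $P(p)$. Second, it is an equality at points $m^-,m^+\in P(p)$ with $m^+-m^-=(d_0,d_1)$ and $d_0,d_1>0$. The next argument is from [1].

**Lemma A.2.** *A slanted edge gives $G(p)\ge\min\{d_0,d_1\}$.*

*Proof.* We have $L_0\le m_0^-$ and $U_1\ge m_1^+$. Hence every $m\in P(p)$ satisfies
$$\alpha(m_0-L_0)+\beta(U_1-m_1)\ge-\theta+\beta m_1^+-\alpha m_0^-=\alpha d_0=\beta d_1.$$
Both parentheses are nonnegative. Their sum is therefore at least $\alpha d_0/\max\{\alpha,\beta\}=\min\{d_0,d_1\}$. ∎

**Lemma A.3 (Adding environments).** *A collection with a slanted edge can be extended to further environments, with any prescribed floors and propensities, so that it still has a slanted edge.*

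*Proof.* Let $(q^\pm,z^\pm)$ be models attaining $m^\pm$. Put
$$q=\tfrac12(q^++q^-),\qquad\dot q=\tfrac12(q^+-q^-),\qquad\dot z_a=\tfrac12(z^+_{1a}-z^-_{1a}).$$
Then $|\dot q|\le q$, $|\dot z_a|\le q$ and $\sum_a\dot z_a=\dot q$. The $a$th marginal of $\dot z_a$ is zero.

For $|t|\le1$, the law $q^t=q+t\dot q$ explains the old environments by convexity. In a new environment, use $z^t_{ea}=\pi_{ea}q+t\dot z_a$. These measures sum to $q^t$, and their observed marginals do not depend on $t$. Moreover,
$$z^t_{ea}-\ell_{ea}q^t\ge(\pi_{ea}-\ell_{ea}-2|t|)q\ge0$$
for small $|t|$. A segment of the edge thus remains attainable. The inequality remains valid because new environments only shrink $P(p)$. ∎

**Lemma A.4 (Persistence).** *Suppose $p$ is as in Lemma A.1 and $G(p)>0$. Then the last two conclusions of Theorem 1 hold at its design.*

*Proof.* Let $\mathcal Y$ be finite. The compatible tables with the given propensities form a polytope. On it, $L_0$, $U_1$ and $\sup I$ are values of linear programs whose right-hand sides are linear in the tables. Hence $G$ is continuous.

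This polytope has nonempty interior among tables with those propensities. To see this, start from uniform $q$ and $z_{ea}=\pi_{ea}q$, where every floor is slack. Given small perturbations $\dot p_{ea}$ of zero total mass, let $\nu_{ea}$ be the product of $\dot p_{ea}$ in coordinate $a$ with uniform laws elsewhere. Adding $\nu_{ea}-\nu_{e,a-1}$ to $z_{ea}$, with indices modulo $J$, realizes the perturbation. Interior tables are therefore dense in the polytope. They are strictly positive, so continuity proves the first claim.

Now let $\mathcal Y$ be an interval. Spread each point of $S_a$ uniformly over a small interval within distance $s$ of it, keeping these intervals disjoint. This kernel maps models for $p$ to models for the smoothed data. Collapsing each interval to its point, and treating other outcomes as in Lemma A.1, maps models back. Either map moves each mean by at most $s$. Hence $G$ changes by at most $4s$. ∎

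## B Attainable laws with two environments

**Proof of Proposition 2.** Fix a treatment and an admissible law $\mu$, and omit the treatment index. A *split* consists of four nonnegative measures $n_{ij}$ with
$$\sum_{i,j}n_{ij}=\mu,\qquad n_{10}+n_{11}=h_1,\qquad n_{01}+n_{11}=h_2.$$
Splits correspond to the choices
$$(h_1+h_2-\mu)^+\le n_{11}\le h_1\wedge h_2,$$
a range that is nonempty by admissibility. The switching mass of a split is
$$x=\|n_{10}\|+\|n_{01}\|=w_1+w_2-2\|n_{11}\|.$$
The largest $n_{11}$ gives $x=\underline X(\mu)$ and the smallest gives $x=\overline X(\mu)$. Mixtures give every value in between. Since a norm dominates the absolute total mass,
$$\underline x\le\underline X(\mu)\le\overline X(\mu)\le\overline x.\tag{6}$$

*Necessity.* A vector satisfying (3) splits $\mu_a$ according to $(i,j)=(\mathbf 1\{F_1=a\},\mathbf 1\{F_2=a\})$. If exactly one of $F_1,F_2$ equals $c$, then exactly one equals some $b\ne c$. Therefore
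$$x_c\le\sum_{b\ne c}x_b\qquad\text{for all }c,\tag{7}$$
and (4) follows.

*Sufficiency.* First choose $x_a\in[\underline X_a,\overline X_a]$ satisfying (7). Begin with $x_a=\overline X_a$ for all $a$. If (7) fails at $c$, lower $x_c$ to $\sum_{b\ne c}\overline X_b$, which (4) permits. Then (7) is an equality at $c$. It holds at every other $b$ because $x_b\le x_c$.

Take splits $n^a$ with these switching masses. We construct $(F_1,F_2)$ with $\Pr(F_1=F_2=a)=\|n^a_{11}\|$. The off-diagonal probabilities must carry supplies $\|n^a_{10}\|$ to demands $\|n^b_{01}\|$ along pairs $a\ne b$. Supplies and demands both total $\Theta=\frac12\sum_ax_a$. Any two supply nodes together neighbor every demand node. For a single node $c$, the supply–demand condition reads $x_c\le\Theta$, which is (7). The required law therefore exists.

Given $(F_1,F_2)$, draw the outcomes independently. Draw $Y(a)$ from the normalized measure $n^a_{ij}$, where $(i,j)$ is the realized pattern for treatment $a$. That pattern has probability $\|n^a_{ij}\|$, so (3) holds. ∎

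The next lemma increases the switching mass that a law permits. As in Section 4, $\kappa=1+k_1+k_2$.

**Lemma B.1 (Repair).** *If $\mu$ is admissible and $0\le s\le\overline x-\overline X(\mu)$, there is an admissible $\tilde\mu$ with*
$$\overline X(\tilde\mu)=\overline X(\mu)+s,\qquad\|\tilde\mu-\mu\|=s/\kappa.$$

*Proof.* Let $\sigma=\mu-h_1-h_2$ have Jordan parts $\sigma^\pm$, of masses $s^\pm$. Then $\overline x-\overline X(\mu)=2\min\{s^+,s^-\}$. For $s>0$, put
$$\tilde\mu=\mu-\frac{s}{2\kappa}\Bigl(\frac{\sigma^+}{s^+}-\frac{\sigma^-}{s^-}\Bigr).$$
This measure has total mass one. By (2), $\sigma$ becomes
$$\tilde\sigma=\Bigl(1-\frac{s}{2s^+}\Bigr)\sigma^+-\Bigl(1-\frac{s}{2s^-}\Bigr)\sigma^-,$$
which gives both equalities.

It remains to check admissibility. On the positive Hahn set of $\sigma$, each $h_e$ weakly increases, and $\tilde\sigma\ge0$ gives $\tilde h_1+\tilde h_2\le\tilde\mu$. On the negative set, each $\mu-h_e$ weakly increases. There $\tilde\sigma\le0$ gives $\tilde h_1\ge\tilde\mu-\tilde h_2\ge0$, and likewise for $\tilde h_2$. Thus $0\le\tilde h_e\le\tilde\mu$ everywhere. ∎

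## C Covering is necessary and sufficient

This appendix proves Theorem 3.

### C.1 The criterion gives a product

Let $\mu_0$ and $\mu_1$ be separately attainable. For each $b\ge2$, Lemma B.1 provides an admissible $\mu_b$ with $\overline X_b(\mu_b)=\overline x_b$. We verify (4) for these laws.

If $c$ is covered, (6) gives
$$\underline X_c\le\overline x_c\le\sum_{b\ne c}x^\circ_b\le\sum_{b\ne c}\overline X_b.$$
Otherwise $c\in\{0,1\}$ and $k_{1c}=k_{2c}$, so $\underline X_c$ does not depend on the law. Apply (4) to a model attaining $\mu_{1-c}$. It gives
$$\underline X_c\le\overline X_{1-c}(\mu_{1-c})+\sum_{b\ge2}\overline x_b,$$
which is the inequality required. Hence (C1) holds.

### C.2 Four building blocks

Fix a treatment and omit its index. For $\underline x<x<\overline x$, the following pattern masses are positive:
$$n_{11}=\tfrac12(w_1+w_2-x),\qquad n_{00}=1-\tfrac12(w_1+w_2+x),$$
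$$n_{10}=\tfrac12(x+w_1-w_2),\qquad n_{01}=\tfrac12(x-w_1+w_2).$$
Assign a binary outcome to each pattern in one of four ways.

| Block | Outcome 1 | Outcome 0 | Fair coin |
|---|---|---|---|
| I | 00 | 11 | 10, 01 |
| II | 10 | 01 | 00, 11 |
| III | 10 | 00, 01, 11 | none |
| IV | none | none | all |

Each assignment defines a base law $\mu^*$ and measures $h_e^*$. We take $p_e=\ell_e\mu^*+D_eh_e^*$ as data, which has the prescribed propensity. If the mean exceeds its base value by $\delta$, then $h_e(1)$ changes by $-k_e\delta$ and $h_e(0)$ by $+k_e\delta$. Substitution gives the following facts.

**Block I.** The measure $\mu-h_1-h_2$ has values $n_{00}+\kappa\delta$ and $-n_{11}-\kappa\delta$. Hence $\overline X\le x-2\kappa\delta$, with equality near $\delta=0$. At $\delta=0$ we have $\underline X=\underline x$.

**Block II.** The measure $h_1-h_2$ has values $n_{10}+(k_2-k_1)\delta$ and $-n_{01}-(k_2-k_1)\delta$. Hence $\underline X\ge x+2(k_2-k_1)\delta$, with equality near $\delta=0$. At $\delta=0$ we have $\overline X=\overline x$.

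**Block III.** Label the environments, for this treatment, so that $k_1\le k_2$. Since $(\mu-h_1)(1)=(1+k_1)\delta$, admissibility forces $\delta\ge0$. The values of $h_1-h_2$ are as in Block II. Hence every admissible law has $\underline X\ge x$, with equality at $\delta=0$.

**Block IV.** At $\delta=0$ we have $\underline X=\underline x$ and $\overline X=\overline x$. These data do not depend on $x$.

In Blocks I and II, the fair coins make every cell of $h_e^*$ and of $\mu^*-h_e^*$ positive. All small $\delta$ are therefore admissible. Exchanging the two outcome labels reverses the sign of $\delta$.

### C.3 A violation gives a slanted edge

Let $c$ violate the criterion. Thus $c$ is uncovered, and $k_{1c}\ne k_{2c}$ if $c\in\{0,1\}$.

For $b\ge2$ with $b\ne c$, set $x_b=\overline x_b$ and use Block IV. For $b\in\{0,1\}\setminus\{c\}$, use Block I with $x_b$ slightly above $\underline x_b$. Because $c$ is uncovered, we can arrange that
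$$x_c:=\sum_{b\ne c}x_b<\overline x_c.$$
Since $\sum_a(w_{1a}-w_{2a})=0$, we also have $x_c>\sum_{b\ne c}\underline x_b\ge\underline x_c$. For treatment $c$, use Block III if $c\ge2$ and Block II otherwise.

At the base laws, (4) is an equality at $c$. It is strict at every $b\ne c$, because
$$\underline X_b=\underline x_b<x_b\le x_c\le\overline X_c.$$
In particular, the data are compatible.

In any model, $\overline X_b\le\overline x_b$ for $b\ge2$. With suitable outcome labels, (4) at $c$ therefore implies
$$\kappa_1\delta_1\le\kappa_0\delta_0\quad(c\ge2),\qquad \kappa_1\delta_1\le\Delta_0\delta_0\quad(c=0),\qquad\Delta_1\delta_1\le\kappa_0\delta_0\quad(c=1).$$
All these coefficients are positive.

Now hold the treatments $b\ge2$ at their base laws, and take small $(\delta_0,\delta_1)$ on the boundary line. The laws are admissible, (4) remains an equality at $c$, and the other inequalities remain strict. These points are attainable by Proposition 2. They form a slanted edge, so (C4) fails by Lemma A.2. ∎

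## D Alignment suffices for binary outcomes

This appendix reproves the sufficiency result of [1] in a form that allows zero floors. Let $J=2$. A unit with $T\in S_0\times S_1$ freely chooses one of the two treatments. Hence, for every outcome space, (3) implies
$$q(S_0\times S_1)\le h_{e0}(S_0)+h_{e1}(S_1).\tag{8}$$
Equality holds exactly when, almost surely, $F_e=1$ on $S_0\times S_1^c$ and $F_e=0$ on $S_0^c\times S_1$.

Let $M=2$ and fix admissible $\mu_0,\mu_1$. A coupling $q$ explains environment $e$ exactly when each cell $(i,j)$ can send its mass to the demands $h_{e0}(i)$ and $h_{e1}(j)$. By the supply–demand theorem, (8) is sufficient for this. When $S_0$ or $S_1$ is the whole space, (8) follows from admissibility. We therefore need a coupling with
$$0\le q_{ij}\le C_{ij}:=\min_e\{h_{e0}(i)+h_{e1}(j)\}.$$

Each cell confines the single free parameter $q_{11}$ to an interval. Four intervals meet if they meet pairwise.

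Consider first opposite cells $(i,j)$ and $(i',j')$. Their difference is $q_{ij}-q_{i'j'}=\mu_0(i)+\mu_1(j)-1$. This is at most $C_{ij}$, because
$$h_{e0}(i)+h_{e1}(j)=1-h_{e0}(i')-h_{e1}(j')\ge1-\mu_0(i')-\mu_1(j').$$
By symmetry it is at least $-C_{i'j'}$. Opposite cells therefore never conflict.

The remaining conditions are $C_{i0}+C_{i1}\ge\mu_0(i)$ for rows and $C_{0j}+C_{1j}\ge\mu_1(j)$ for columns. Under alignment, write $k_a$ for the common value of $k_{ea}$. Then
$$C_{ij}=c_{ij}-k_0\mu_0(i)-k_1\mu_1(j),$$
where $c_{ij}$ depends only on the data. Since $\mu_1(0)+\mu_1(1)=1$, the row conditions involve only $\mu_0$. Likewise, the column conditions involve only $\mu_1$. Hence (C1) holds. ∎

## E Every aligned design fails when $K,M\ge3$

Let $J=2$, with common values $k_0$, $k_1$ and $D$. Choose outcome values $0<\gamma<1$. The data will have control outcomes in $\{0,1\}$ and treated outcomes in $\{0,\gamma,1\}$. Matrices below have rows $Y(0)=0,1$ and columns $Y(1)=0,\gamma,1$.

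Write $w_e=w_{e1}$, and label the environments so that $w_2\le w_3$. Put
$$\varepsilon=\omega/4,\qquad\lambda=1+k_0,\qquad\kappa=1+2k_1,\qquad\xi=k_0/\lambda<1,\qquad\zeta=k_1/\kappa<\tfrac12.$$

A model is specified by $q$ and matrices $0\le f_e\le q$ of total mass $w_e$, where $f_e=\Pr(T\in\cdot,F_e=1)$. Its data are
$$p_{e0}=D\{\lambda\mu_0-\text{row sums of }f_e\},\qquad p_{e1}=D\{k_1\mu_1+\text{column sums of }f_e\}.\tag{9}$$

**A base model.** Take
$$q=\begin{pmatrix}\varepsilon&w_3-\varepsilon&\varepsilon\\ \varepsilon&\varepsilon&1-w_3-3\varepsilon\end{pmatrix}.$$
Every entry is at least $\varepsilon$. Environments $1,2,3$ use the respective patterns
$$\begin{pmatrix}1&*&0\\1&1&*\end{pmatrix},\qquad\begin{pmatrix}1&*&*\\ *&0&0\end{pmatrix},\qquad\begin{pmatrix}*&1&*\\0&*&0\end{pmatrix}.$$
Any further environment uses the first pattern. Set $f_e=q$ in cells marked $1$ and $f_e=0$ in cells marked $0$. In starred cells, require
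$$\varepsilon/3\le f_e\le q-2\varepsilon/3.$$
The possible total masses for the three patterns are $[11\varepsilon/3,\,1-7\varepsilon/3]$, $[2\varepsilon,w_3]$ and $\{w_3\}$. Each prescribed $w_e$ can therefore be met. Define $p$ by (9).

**A segment of models with the same data.** Let
$$\dot q=\begin{pmatrix}-1&\zeta-1&\xi+1-\zeta\\1&\zeta&-\xi-\zeta\end{pmatrix},$$
$$\dot f_1=\begin{pmatrix}-1&0&0\\1&\zeta&-\zeta\end{pmatrix},\qquad\dot f_2=\begin{pmatrix}-1&\zeta&-\zeta\\1&0&0\end{pmatrix},\qquad\dot f_3=\begin{pmatrix}0&\zeta-1&-\zeta\\0&1&0\end{pmatrix},$$
and let $\dot f_e=\dot f_1$ for $e>3$.

The matrix $\dot q$ has row sums $(-1,1)/\lambda$ and column sums $(0,-1,1)/\kappa$. Every $\dot f_e$ has row sums $(-1,1)$ and column sums $(0,\zeta,-\zeta)$. By (9), the pair $(q+t\dot q,\ f_e+t\dot f_e)$ reproduces $p$ for every $t$.

We have $\dot f_e=\dot q$ in cells marked $1$ and $\dot f_e=0$ in cells marked $0$. The entries of $\dot f_e$ have absolute value at most $1$. Those of $\dot q$ and $\dot q-\dot f_e$ have absolute value at most $2$. Hence $0\le f_e+t\dot f_e\le q+t\dot q$ whenever $|t|\le\varepsilon/3$. Along this segment, the means differ from their base values by
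$$\delta_0=t/\lambda,\qquad\delta_1=(1-\gamma)t/\kappa.\tag{10}$$

**An inequality valid for every model.** Apply (8) in environments $1,2,3$ to the respective rectangles
$$\{1\}\times\{1\},\qquad\{0\}\times\{\gamma,1\},\qquad\{0\}\times\{0,1\}.$$
The patterns make all three inequalities equalities in the base model. The indicators of the rectangles sum to $\mathbf 1\{Y(0)=0\}+\mathbf 1\{Y(1)=1\}$. By (2), the right-hand sides sum to a data constant minus
$$k_0\{1+\mu_0(0)\}+k_1\{1+2\mu_1(1)\}.$$
Therefore $\lambda\mu_0(0)+\kappa\mu_1(1)$ is at most its base value in every model for $p$.

Admissibility in environment $1$ gives $(1+k_1)\mu_1(0)\ge p_{11}(0)/D$. This is also an equality in the base model, because the first column of the first pattern is marked $1$. So $\mu_1(0)$ is at least its base value.

Since $m_0=1-\mu_0(0)$ and $m_1=\gamma+(1-\gamma)\mu_1(1)-\gamma\mu_1(0)$, every model satisfies
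$$\kappa\delta_1\le(1-\gamma)\lambda\delta_0.\tag{11}$$
The segment (10) attains equality, so it is a slanted edge. Lemma A.2 gives
$$G(p)\ge\frac{2\varepsilon}{3}\min\Bigl\{\frac1\lambda,\ \frac{1-\gamma}{\kappa}\Bigr\}>0.\tag{12}$$

**The example of Section 3.3.** Here $k_0=k_1=1$ and $\gamma=\frac12$. In units of $1/24$, take
$$q=\begin{pmatrix}3&9&3\\3&3&3\end{pmatrix},\quad f_1=\begin{pmatrix}3&2&0\\3&3&1\end{pmatrix},\quad f_2=\begin{pmatrix}3&7&1\\1&0&0\end{pmatrix},\quad f_3=\begin{pmatrix}1&9&1\\0&1&0\end{pmatrix}.$$
Substitution shows that the segment is feasible for $-\frac1{24}\le t\le\frac1{12}$. Its means are $(\frac38+\frac t2,\ \frac12+\frac t6)$.

Admissibility gives $m_0\ge17/48$ and $\mu_1(0)\ge1/4$. Adding (8) for $\{1\}\times\{1\}$ in environment $1$ and for $\{0\}\times\{1\}$ in environment $2$ gives $\mu_1(1)\le5/18$. Hence $m_1\le37/72$, which is attained at $t=\frac1{12}$. By (11) and $m_0\ge17/48$, the ATE is at most $5/36$. This bound and the bound on $m_0$ are both attained at $t=-\frac1{24}$.

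## F Completing the classification

**Proof of Theorem 1.** Under alignment, (C1) follows from (5) when $K=2$ and from Appendix D when $M=2$.

Suppose the design is not aligned. The numbers $k_{ea}$ determine the floors, since $1/D_e=1+\sum_ak_{ea}$. Some pair of environments therefore differs in $k_{ec}$ for some $c$. With two treatments, $\overline x_c=\overline x_{1-c}>\underline x_{1-c}$, so $c$ is uncovered for this pair. Appendix C.3 gives a slanted edge, and Lemma A.3 extends it to all $K$ environments.

If the design is aligned and $K,M\ge3$, Appendix E gives a slanted edge. In both failure cases, Lemma A.2 refutes (C4), and Lemma A.4 gives the remaining assertions. ∎

**Proof of Corollary 4.** Let $K=1$ and take any admissible laws. Draw $F_1$ with probabilities $w_{1a}$. Given $F_1$, draw the outcomes independently: $Y(a)$ from the normalized $h_{1a}$ if $F_1=a$, and from the normalized $\mu_a-h_{1a}$ otherwise. This satisfies (3), so (C1) holds.

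For $K\ge2$ and $J=2$, apply Theorem 1. For $K\ge2$ and $J\ge3$, choose propensities with $w_{1a}=w_{2a}=w_a$ and $w_2\ge1/2$. Then $\underline x_0=\underline x_1=0$, and
$$\overline x_2=2(1-w_2)>2\sum_{b\ge3}w_b=\sum_{b\ge3}\overline x_b.$$
Treatment $2$ is uncovered, so Appendix C.3 and Lemmas A.2 and A.3 apply. ∎

## G The worst-case gap

This appendix proves Theorem 5. Rescale so that $R=1$. Two admissible laws $\mu,\mu'$ for treatment $a$ satisfy
$$k_{ea}(\mu-\mu')=h'_{ea}-h_{ea},\qquad(1+k_{ea})(\mu-\mu')=(\mu-h_{ea})-(\mu'-h'_{ea}).$$
The right-hand sides are differences of nonnegative measures, of mass $w_{ea}$ and $1-w_{ea}$ respectively. Hence
$$\|\mu-\mu'\|\le2V_a,\qquad U_a-L_a\le V_a.\tag{13}$$

### G.1 Two environments: upper bound

Both treatments have the same $\underline x$ and $\overline x$, with $\overline x-\underline x=2\omega$. Take separately attainable laws $\mu_0$ and $\mu_1$.

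Fix $b$ and let $c=1-b$. Some law for treatment $c$ is attainable together with $\mu_b$. By (4), (6) and (13), every admissible law $\nu$ for treatment $c$ then satisfies
$$\underline X_c(\nu)\le\min\{\overline X_b(\mu_b)+2\Delta_cV_c,\ \overline x\}.$$
Use Lemma B.1 to raise $\overline X_b$ to this minimum. The increase is at most $2\min\{\Delta_cV_c,\omega\}$, so the mean of treatment $b$ moves by at most $g_c$.

Make this repair for both values of $b$. The repaired pair satisfies (4) and is attainable. Letting the original means approach $L_0$ and $U_1$ gives $G\le g_0+g_1$. Finally, $g_c\le\chi_cV_c\le\chi$.

### G.2 Two environments: lower bound

Fix $c$ with $\Delta_c>0$, and let $b=1-c$. Use Block II for $c$ and Block I for $b$, both with $x=\underline x+\omega$. Every pattern mass is at least $\omega/2$. For treatment $c$, moreover,
$$n_{11}\ge\tfrac12\min_ew_{ec},\qquad n_{00}\ge\tfrac12\min_e(1-w_{ec}).$$
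Let $\rho=\frac18\min\{V_c,\ \omega/\Delta_c\}$. We show that the edge $\kappa_b\delta_b=\Delta_c\delta_c$ of Appendix C.3 is attainable for all $|\delta_c|\le\rho$.

*Treatment $c$.* The definition of $V_c$ and the bound $\Delta_c\rho\le\omega/8$ give, for both $e$,
$$k_{ec}\rho\le\tfrac18\bigl(\min_{e'}w_{e'c}+\omega\bigr)\le\tfrac12n_{11},$$
and likewise $(1+k_{ec})\rho\le\frac12n_{00}$. The law is therefore admissible. The Block II bound is an equality, because $\Delta_c\rho\le\min\{n_{10},n_{01}\}$. Also,
$$\overline X_c=1-\max\{|n_{00}-n_{11}|,\ 2\kappa_c|\delta_c|\}\ge1-n_{00}-n_{11}=x.$$

*Treatment $b$.* Here $\kappa_b|\delta_b|\le\omega/8$. The law is admissible, and the Block I bound is an equality. Also,
$$\underline X_b=\max\{\underline x,\ 2\Delta_b|\delta_b|\}\le x.$$

Both inequalities in (4) hold, so the segment is attainable. Lemma A.2 gives
$$G\ge2\rho\min\{1,\chi_c\}=\frac{g_c}{4\max\{1,\chi_c\}}.$$
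Choosing $c$ with the larger $g_c$ proves part (a).

### G.3 Aligned designs

For the lower bound we may assume $\gamma\le1/2$. Otherwise, exchange the treatments and replace $y$ by $1-y$. This preserves $G$, alignment and $\eta$, and replaces $\gamma$ by $1-\gamma$. We have
$$\frac1\lambda=\frac{D}{1-\ell}\ge D,\qquad\frac1\kappa=\frac{D}{u+\ell}\ge\frac D2,\qquad\eta=D\omega.$$
Hence (12) gives $G\ge\eta/24$.

For the upper bound, a model nearly attaining $U_1$ shows that $G\le U_0-L_0$. Similarly, $G\le U_1-L_1$. By (13), $G\le\min\{V_0,V_1\}$. Substituting the floors gives
$$\min\{V_0,V_1\}=\min_e\min\Bigl\{\frac{u-\pi_{e1}}{\max\{u,1-u\}},\ \frac{\pi_{e1}-\ell}{\max\{\ell,1-\ell\}}\Bigr\}\le2\eta.$$
This proves part (b). ∎

## H Earlier work and scope

### H.1 Relation to earlier work

Qi and Xiong [1] posed the design question and answered it for binary treatment and outcome. The endpoint-score decomposition, the slanted-edge argument, the use of constant-score environments and the measure $\chi$ are theirs. Appendix D restates their sufficiency argument. Rectangularity of the unrestricted binary IV model is due to Richardson and Robins [7]. Simultaneous attainment in one environment, with a binary treatment, is due to [3, 4].

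For zero floors and $J=K=2$, Proposition 2 describes the identification region found by Kitagawa [8], and we claim nothing new in that case. Boushehrian and coauthors [12] give explicit ATE bounds in the same setting for finite outcomes. Kwon and Roth [10] use compliance-type shares and differences of observed sub-densities to obtain sharp testable implications for a binary instrument and a multivalued treatment. Our switching masses are a related device, used here to describe all attainable marginal laws under floors.

With zero floors, (8) is an inequality of Song and coauthors [9]. An earlier version of that paper, cited in [1], shows that counterfactual marginals can be variation dependent in categorical IV models. Such dependence does not by itself remove an ATE corner, nor does it say at which floors and propensities a corner can be lost. Theorems 1 and 3 answer those questions.

Olivas-Martinez and Tchetgen Tchetgen [11] combine an instrument with selection bounds for general outcomes. Their main model imposes independence and selection restrictions on one potential outcome at a time, and subtraction is sharp there. The failures shown here arise when the restrictions act on the whole response type.

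### H.2 Scope

Theorem 1 settles every binary-treatment design of the form (1), and Theorem 3 settles every two-environment design. When $J\ge3$ and $K\ge3$, Corollary 4 decides the guarantee over all propensities, but we do not classify each fixed set of propensities. For $J\ge3$ we impose floors only, without separate ceilings. We do not extend the outcome-specific comparison or the drift results of [1]. The constants in Theorem 5 are not claimed to be optimal.
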